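# On the memory needed for exact simulation of Brownian motion and Brownian meanders

Claude

*Autonomous unpublished manuscript*

ABSTRACT. A Brownian path is to be sampled exactly at $n$ given times, which may be requested in any order. The generator keeps $S<n$ real numbers, and may read its uniform random variates again. We consider generators that compute with real numbers and elementary functions. Their running times, and the arguments of their floor and periodic functions, must be bounded in probability uniformly over the sampling times. For the worst times, the least possible expected number of uniforms read per value, averaged over the $n$ values, is
$$\frac12\log_2\frac{n}{S+1}+O(1).$$
This holds for Brownian motion, bridge, meander and excursion, for reflected Brownian motion, and for Brownian motion on an interval started in its interior. In this model, constant expected time per value thus requires linear memory, and bridge sampling has the optimal order of running time.

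KEYWORDS AND PHRASES. Random variate generation. Brownian motion. Brownian meander. Bridge sampling. Lower bounds. Time-memory trade-off. Expected time analysis.

AMS MATHEMATICS SUBJECT CLASSIFICATION: Primary 65C10. Secondary 60J65, 68Q17, 03C64.

## Introduction

Devroye (2009) studies generators for Brownian motion and its restricted versions under two requirements: the output is exact, and the expected time is bounded uniformly over all parameters. His local strategy inserts a new point between two old ones at unit expected cost. It presupposes that the old values are at hand, so that $n$ points occupy $n$ registers. We ask whether the unit cost can be retained with much less memory.

One can do without memory if the uniform variates can be read again, as they can with a counter-based source (Salmon, Moraes, Dror and Shaw, 2011). It suffices to replay the subdivisions that lead to the requested point. This is the principle of the virtual Brownian tree (Li, Wong, Chen and Duvenaud, 2020; Jelinčič, Foster and Kidger, 2024) and of dyadic simulation (Meng, Wang, Xu and Ogihara, 2021). With $S$ stored values, it uses $\ell+O(1)$ normal variates per request, where
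$$\ell=\log_2\frac{n}{S+1}.$$
However, a generator may also use rejection, mixtures, transcendental functions, and registers that encode several quantities at once. We determine how much these devices can save.

Call a method *regular* if, for fixed $n$, its running times and the arguments of its floor, sine and cosine operations are bounded in probability, uniformly over the sampling times. For the processes listed in the next section, we prove the following.

(i) For suitable times, every regular exact method reads on average at least $\ell/2-5$ uniforms per request. This remains true if all discrete information found during the set-up is stored free of charge.

(ii) There is a regular exact method that reads on average at most $\ell/2+7/2$ uniforms, whatever the times. Its expected time is uniformly bounded over the times, but the bound grows rapidly with $n$.

(iii) For each fixed process, the optimal expected time per request among regular methods, for the worst times, is $\Theta(1+\ell)$. For Brownian motion and Brownian bridge, this order is compatible with $(1/2+\epsilon)\ell+O_\epsilon(1)$ reads.

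In these results the list of times is supplied for free. If each time is shown to the generator only when it is requested, then exact simulation of Brownian motion at $n+1$ arbitrary times needs precisely $n$ registers. That statement does not require regularity.

The closest earlier lower bound that we know is due to Viola (2023). If the random source consists of cells of $w\ge\log_2n$ bits, then sampling the partial sums of $n$ fair bits takes $\Omega(\log n/\log w)$ probes per sum. Pătraşcu and Viola (2010) treat the related storage problem. Such bounds disappear as $w\to\infty$, and they must: we will see that for any *fixed* set of times, three real uniforms per request suffice on average, with no memory at all. The obstruction in (i) comes from Devroye's requirement of uniformity. Logarithmic bounds are also known for linear schemes. See Fredman (1982) for partial sums, and Cheon and Shader (2000) for the extremal sparsity of Haar-like orthogonal matrices. These do not apply to nonlinear generators.

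Our proof differentiates the generator with respect to its uniforms. Regularity forces the Jacobian of the normalized increments to be well conditioned, by a quantitative Sard argument in the spirit of Yomdin (1983). What remains is a question about sparse matrices perturbed by matrices of low rank, as in the rigidity problem of Valiant (1977). We answer it by adding contributions over the nodes of a binary tree, a way of counting that is familiar from Pătraşcu and Demaine (2006). The difficult times are very unevenly spaced, and we claim no lower bound for an equally spaced grid.

## Notation

We write $B$ for Brownian motion on $[0,1]$, $B_r$ for the bridge ending at $r$, $B^{\rm me}$ for the meander, and $B_r^{\rm me}$ for the meander ending at $r\ge0$. The case $r=0$ of the latter is the excursion. The process $B^{\rm int}$ is Brownian motion started inside $(0,a)$, conditioned on the event $A$ that it stays in $[0,a]$ up to time one. Reflected Brownian motion, with one or two barriers, is obtained by folding $B$. The letter $X$ denotes any one of these processes, with its parameters held fixed. The variables $N$ and $E$ are standard normal and standard exponential, and $\phi$ is the normal density.

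The source is an i.i.d. uniform sequence $U_0,U_1,\ldots$. A *program* is a computation tree, possibly infinite. Each node takes one step and does one of the following.

- It loads a real constant, reads a specified $U_c$, or reads a specified register.
- It applies $+,-,\times,/,\exp,\log,\sin,\cos$ or $\arctan$ to earlier results.
- It branches on the sign, or on the integer part, of an earlier result.

A leaf returns some of the earlier results. A program must reach a leaf almost surely, without illegal operations. Roots and powers are composed from the listed operations, so every operation is analytic at its legal arguments. A RAM program unfolds into such a tree, an address that depends on random data being a branch on an integer part. Working space during a run is unlimited.

Let $0<t_1<\cdots<t_n<1$ and $0\le S<n$. A *generator with $S$ registers* consists of a set-up program, which returns $\sigma\in\mathbb R^S$, and of query programs, which return $X_1,\ldots,X_n$. The query programs have access to $\sigma$ and to the same source. They may also depend on the leaf at which the set-up ended, so that discrete memory is free. The generator is *exact* if
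$$(X_1,\ldots,X_n)\stackrel{\mathcal L}{=}(X(t_1),\ldots,X(t_n)).$$
Let $R_i$ be the number of distinct uniforms read by query $i$, and put $\bar R=\frac1n\sum_iR_i$. Reads of registers, and reads made during the set-up, are not counted.

A *method* assigns an exact generator to each $t=(t_1,\ldots,t_n)$. Its trees may depend on $t$ in any way. The *size* of a run is the maximum of its number of steps and the absolute values of its arguments of floor, sine and cosine. The method is *regular* if
$$\lim_{K\to\infty}\ \sup_t\ \mathbb P\{\text{the set-up or one of the }n\text{ queries has size}>K\}=0.$$
For example, a method is regular if its expected time is bounded over $t$ and it applies these three functions to bounded arguments only. The dependence on $n$ is unrestricted.

The methods that we construct are ordinary RAM programs with read-only access to $t$. Between requests, they keep nothing but $\sigma$.

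## Brownian processes: A lower bound

In this section, $n\ge2$ and the times are numbered $0,\ldots,n-1$. For $1\le g<n$, let the *height* $h(g)$ be the exponent of the largest power of two that divides $g$. With $L=\lceil\log_2n\rceil$ and small $\delta>0$, define
$$t_0=\frac12,\qquad t_g-t_{g-1}=\delta^{2(L-h(g))}.\tag{1}$$
We refer to $g$ as the gap between $t_{g-1}$ and $t_g$.

THEOREM 1. *For every regular method for $X$ with $S$ registers, applied to the times (1),*
$$\lim_{\delta\downarrow0}\mathbb P\left\{\bar R\ge\frac\ell2-5\right\}=1.$$
*In particular, $\sup_t\mathbb E\bar R\ge\ell/2-5$.*

Two lemmas are needed. In the first, "definable" refers to the real field with the exponential function and the restricted analytic functions.

LEMMA 1. *Let $f_\theta:D_\theta\to\mathbb R^m$ be a definable family of maps, with $D_\theta\subseteq(0,1)^\kappa$ and $\kappa\ge m$. Let $D'_\theta$ be the set of interior points near which $f_\theta$ is $C^1$. Then $D_\theta\setminus D'_\theta$ is a null set, and there is a constant $C$ such that the following hold for all $\theta$ and all $\lambda,\eta>0$.*

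*(a) The absolute value of each entry of the Jacobian of $f_\theta$ has integral at most $C\lambda$ over $D'_\theta\cap\{\|f_\theta\|_\infty\le\lambda\}$.*

*(b) The points of $D'_\theta$ at which all $m\times m$ minors of the Jacobian lie in $[-\eta,\eta]$ have an image of volume at most $C\eta$.*

[Proof in the Appendix.]

LEMMA 2. *Let $V\subseteq\mathbb R^\kappa$ be a subspace of dimension at most $S$. For $0\le i<n$, let $v_i$ be the sum of an element of $V$ and a vector supported on a set $P_i$ of coordinates. Let $W$ be the matrix with columns*
$$w_g=\frac{v_g-v_{g-1}}{\delta^{L-h(g)}},\qquad1\le g<n.$$
*Assume that its entries lie in $[-\Gamma,\Gamma]$, and that $\|W\alpha\|_2\ge\gamma\|\alpha\|_2$ for all $\alpha$. If $\delta<1$ and $n^2\Gamma\delta\sqrt{n\kappa}<\gamma$, then*
$$\sum_i|P_i|\ge n\left(\frac\ell2-5\right).$$

PROOF. Fix an integer $d\ge1$. Call a coordinate *heavy* if it belongs to at least $d$ of the sets $P_i$, and *light* otherwise. If $\mu(d)$ is the number of heavy coordinates, then
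$$\sum_i|P_i|=\sum_{d\ge1}\mu(d).\tag{2}$$

We first eliminate $V$. Let $\pi$ set all heavy coordinates to zero, and let $s=\dim\pi V$. In a $\kappa\times s$ matrix whose columns span $\pi V$, choose a set $C_0$ of $s$ rows with the largest absolute determinant. These coordinates are light. By Cramer's rule, $\pi V$ has a basis $(b_c)_{c\in C_0}$ that restricts to the standard basis on $C_0$ and satisfies $\|b_c\|_\infty\le1$. Put
$$\Pi x=\pi x-\sum_{c\in C_0}x(c)b_c.$$
Then $\Pi V=0$ and $\|\Pi x\|_\infty\le(S+1)\|x\|_\infty\le n\|x\|_\infty$. Also, $\Pi x=\pi x$ whenever $x$ vanishes on $C_0$.

Call $i$ *bad* if $P_i$ meets $C_0$, and *good* otherwise. There are at most $Sd$ bad indices. For good $i$, the vector $\Pi v_i$ is supported on the light coordinates in $P_i$. Thus, for every coordinate $c$, fewer than $d$ good indices have $(\Pi v_i)(c)\ne0$.

A gap $g$ of height $h$ is *full* if $g+2^h\le n$. It then separates the two blocks
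$$I_g^-=\{g-2^h,\ldots,g-1\},\qquad I_g^+=\{g,\ldots,g+2^h-1\},$$
and all gaps inside these blocks have smaller height. Call a full gap *rich* if each of its blocks contains at least $d$ good indices.

Given a rich gap $g$ and a coordinate $c$, we can find $i\in I_g^-$ and $i'\in I_g^+$ with $(\Pi v_i)(c)=(\Pi v_{i'})(c)=0$. Therefore,
$$\sum_{i<g'\le i'}\delta^{L-h(g')}(\Pi w_{g'})(c)=0.$$
Solving for the term $g'=g$ gives
$$|(\Pi w_g)(c)|\le n^2\Gamma\delta.\tag{3}$$

Suppose that there are more than $\mu(d)+S$ rich gaps. Then some unit vector $\alpha$ supported on them is such that $W\alpha$ vanishes on $C_0$ and on all heavy coordinates. Hence $W\alpha=\Pi W\alpha$, and (3) gives
$$\|W\alpha\|_2\le n^2\Gamma\delta\sqrt{n\kappa}<\gamma,$$
a contradiction. We conclude that
$$\mu(d)\ge\#\{\text{gaps that are rich for }d\}-S.\tag{4}$$

It remains to count. Let $H=\lfloor\ell\rfloor$. We may assume $H\ge1$. There are $\lfloor n/2^{h+1}\rfloor$ full gaps of height $h$, and their blocks are disjoint. Let $d\le2^h$ and $j=2^h-d+1$. A full gap of height $h$ that is not rich has at least $j$ bad indices in its blocks. The number of such gaps is at most
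$$\min\left(\frac n{2^{h+1}},\frac{S2^h}{j}\right)\le\sqrt{\frac{nS}{2j}}.$$
The sum of these bounds over $1\le d\le2^h$ is at most $\sqrt{2nS2^h}$. Adding (4) over $d\le2^{H-1}$ and using (2), we obtain
$$
\begin{aligned}
\sum_i|P_i|&\ge\sum_{h<H}\left(2^h\left\lfloor\frac n{2^{h+1}}\right\rfloor-\sqrt{2nS2^h}\right)-S2^{H-1}\\
&\ge\frac{Hn}2-(S+1)2^H-(2+\sqrt2)\sqrt{nS2^H}\\
&\ge n\left(\frac H2-3-\sqrt2\right),
\end{aligned}
$$
because $(S+1)2^H\le n$. Since $H>\ell-1$, the lemma follows. □

PROOF OF THEOREM 1. Consider the normalized increments
$$Z_g=\frac{X_g-X_{g-1}}{\delta^{L-h(g)}},\qquad1\le g<n.$$
We claim that the law of $Z$ tends in total variation to the standard normal law on $\mathbb R^{n-1}$.

For the bridges, the meanders and $B^{\rm int}$, the process on $[1/2,3/4]$, given $X(1/2)$, is an $h$-transform of Brownian motion, possibly killed. Its increments thus have a density with respect to Wiener measure. The densities for the intervals $[1/2,1/2+s]$ form a backward martingale as $s\downarrow0$. By Blumenthal's zero-one law, they tend to one in $L^1$. For reflected Brownian motion, with probability tending to one, the increments on $[t_0,t_{n-1}]$ are those of $B$, multiplied by a sign that depends on $B(1/2)$ only. This proves the claim.

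Fix $\epsilon>0$. By regularity, there is a $K$, independent of $\delta$, such that all $n+1$ runs have size at most $K$ with probability at least $1-\epsilon$. The number of nodes that such runs can visit is bounded in terms of $n$ and $K$. After relabeling, these nodes read only $u=(U_1,\ldots,U_\kappa)$, where $\kappa\ge n$ does not depend on $\delta$.

Let $D\subseteq(0,1)^\kappa$ be the set on which all these runs are legal and have size at most $K$. On $D$, write $Z=f(u)$. Apart from their real constants, there are only finitely many possibilities for the truncated trees. Sine and cosine are used on $[-K,K]$ only. Taking the constants and $\delta$ as parameters, we see that $f$ belongs to one of finitely many definable families. Lemma 1 therefore holds for $f$ with a constant $C$ that does not depend on $\delta$.

Take $\delta$ so small that $Z$ is within $\epsilon$ of the normal law in total variation. We discard three events.

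- Choose $\lambda$, depending on $n$ and $\epsilon$ only, such that $\mathbb P\{\|Z\|_\infty>\lambda\}\le2\epsilon$.
- Let $\Gamma=n\kappa C\lambda/\epsilon$. By Lemma 1(a) and Markov's inequality, the probability that $u\in D$, $\|Z\|_\infty\le\lambda$, and some entry of the Jacobian exceeds $\Gamma$ in absolute value is at most $\epsilon$.
- Let $\eta=\epsilon/C$. By Lemma 1(b), if $u\in D$ and all maximal minors lie in $[-\eta,\eta]$, then $Z$ belongs to a nonrandom set of volume at most $\epsilon$. As the normal density is at most one, this has probability at most $2\epsilon$.

With probability at least $1-6\epsilon$, then, the Jacobian has entries bounded by $\Gamma$, and the product of its singular values is at least $\eta$. Its least singular value is at least
$$\gamma=\eta\,(\Gamma\sqrt{n\kappa})^{-(n-2)}.$$

Boundaries of definable sets are null. So, near almost every $u\in D$, all $n+1$ runs follow fixed paths. At such a point, let $v_i=\nabla X_i(u)$, let $P_i$ be the set of uniforms read by query $i$, and let $V$ be the span of $\nabla\sigma_1(u),\ldots,\nabla\sigma_S(u)$. Along its path, query $i$ computes an analytic function of $\sigma$ and $(u_c)_{c\in P_i}$. By the chain rule, $v_i$ has the form required in Lemma 2, and $W$ is the transposed Jacobian of $f$.

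Since $\kappa$, $\Gamma$ and $\gamma$ do not depend on $\delta$, Lemma 2 applies for all small $\delta$. Thus $\bar R\ge\ell/2-5$ with probability at least $1-6\epsilon$. □

**Extensions.** A generator that rewrites its registers after every request is covered as well. Let it answer all $n$ times once, and regard that as the set-up. Theorem 1 then bounds the cost of one further request for an old time, chosen at random.

The further request may also be for the new time $t_i+\delta^{2L+2}$, provided that regularity holds for these requests too. If $X'_i$ is the answer, then $(X'_i-X_i)/\delta^{L+1}$ is bounded in probability. By Lemma 1(a), so is its gradient. Replacing each $X_i$ by $X'_i$ therefore changes $W$ by $O(\delta)$, and Lemma 2 still applies. □

## Brownian processes: A generator that meets the bound

The construction has two parts. We write each value as a stored value plus a short sum of normalized differences. We then show that a single shared uniform accounts for almost all of the dependence between these differences.

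### One uniform selects a box

The next algorithm is a multivariate form of the rectangle-wedge-tail decomposition of Marsaglia, MacLaren and Bray (1964). For $M\ge1$, put $G(y)=Me^{-\|y\|_1/M}$. Call a density $p$ on $\mathbb R^m$ *$M$-admissible* if it is log-concave, $p\le G$, and $p(y)$ can be computed to within $2^{-k}G(y)$ in $Mk$ steps for every $k\ge1$. These computations may not use floor, sine or cosine.

LEMMA 3. *For all $m$ and $M$, there is a partition of a cube $[-\rho,\rho]^m$ into cubes of side $\tau$ with the following property. For every $M$-admissible $p$, one can compute, in time bounded in terms of $m$ and $M$, functions $0\le q\le p\le q^*$ that are constant on each small cube, equal $0$ and $G$ respectively outside the large cube, and satisfy*
$$\int(q^*-q)\le\frac1{m+2}.$$
[Proof in the Appendix.]

```
ALGORITHM "ONEBOX" (returns the coordinates Y_j, j in J)
Use U_0 to select a small cube Q with probability ∫_Q q,
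     or no cube with the remaining probability
If Q = z + [0,τ]^m was selected
   then Return z_j + τ U_j, j in J
   else Repeat Generate Y with density proportional to q* − q
               Generate V uniformly on [0,1]
        Until q(Y) + V (q*(Y) − q(Y)) ≤ p(Y)
        Return Y_j, j in J
(The loop draws on U_{m+1}, U_{m+2}, ..., in this order.)
```

All calls return coordinates of the same vector $Y$. The first branch contributes $q$ to its density and the second contributes $p-q$, so $Y$ has density $p$.

The unconditional expected number of iterations of the loop is at most $\int(q^*-q)$. Each iteration needs $m+2$ uniforms. One selects a small cube or one of the $3^m-1$ product pieces outside the large cube, $m$ give the coordinates by inversion, and one is $V$. Hence
$$\mathbb E\{\text{number of reads}\}\le|J|+2.\tag{5}$$

The comparison with $p(Y)$ is made by the series method (Devroye, 1986). The expected number of iterations still undecided at precision $k$ is at most the volume of
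$$\{(y,v):|v-p(y)|\le2^{1-k}G(y)\},$$
which is $2^{2-k}\int G$. The expected time is thus bounded in terms of $m$ and $M$.

### The choice of coordinates

Reflected Brownian motion is handled by generating $B$ and folding the answer, so we leave it aside. Add the times $t_0=0$ and $t_{n+1}=1$, and put
$$\Delta_j=t_j-t_{j-1},\qquad Z_j=\frac{X(t_j)-X(t_{j-1})}{\sqrt{\Delta_j}},\qquad1\le j\le n+1.$$
For the *pinned* processes $B_r$ and $B_r^{\rm me}$, discard one longest gap. Let $Z$ be the vector of the remaining $Z_j$.

LEMMA 4. *The density of $Z$ is $M$-admissible, where $M$ depends on $n$ and on the process, but not on $t$.* [Proof in the Appendix.]

For fixed $t$, the vector of the nonconstant values $X(t_j)$ is an invertible affine image of $Z$. Its density is therefore admissible too, with an $M$ that depends on $t$. By (5), each value can then be obtained with three expected reads and $S=0$. This shows that Theorem 1 fails without regularity.

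THEOREM 2. *For each of our processes and all $0\le S<n$, there is a regular method with $S$ registers such that*
$$\sup_t\mathbb E\bar R\le\frac\ell2+\frac72.$$
*Its expected set-up and query times are bounded by a constant that depends on $n$ and the process only.*

PROOF. Arrange the times in *arms*. An unpinned process has one arm, $t_0,\ldots,t_n$. A pinned process has two, which run from $0$ and from $1$ towards the discarded gap. The value at the first point of an arm is not random.

Cut each arm, from its first point onward, into blocks of
$$k=\left\lfloor\frac n{S+1}\right\rfloor+1$$
consecutive points, the last block possibly shorter. The first point of a block is its *root*. At most $n/k<S+1$ roots have random values. These values go into the registers.

In each block we build a tree by the weighted union rule (see Tarjan, 1975). Initially, every point is a group and is its own leader. Take the gaps of the block in order of increasing length. At each gap, merge the two adjacent groups, and make the leader of the group with fewer points a child of the other leader. Ties are broken arbitrarily. There is one exception: the root always remains a leader.

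The sum of the depths is the sum of the sizes of the losing groups. In a block of $k'$ points, the groups that lose to the root have total size $k'-1$. The merges that formed such a group, of size $b$, contribute at most $\frac b2\log_2b$. This follows by induction from
$$2\min(b_1,b_2)\le(b_1+b_2)\log_2(b_1+b_2)-b_1\log_2b_1-b_2\log_2b_2,$$
a consequence of the concavity of the binary entropy. Over all blocks,
$$\sum_{i=1}^n\operatorname{depth}(t_i)\le n\left(\frac12\log_2k+1\right).\tag{6}$$

If gap $j$ created the edge from a child $s$ to its parent $s'$, set
$$Y_j=\frac{X(s)-X(s')}{\sqrt{\Delta_j}}.$$
For every other retained gap, set $Y_j=Z_j$. Besides gap $j$, the edge spans only gaps that were treated earlier, and these are no longer than gap $j$. So $Y=TZ$, where, in a suitable order, $T$ is triangular with diagonal entries $\pm1$ and all entries in $[-1,1]$. In particular, $|\det T|=1$ and $\|Y\|_1\le(n+1)\|Z\|_1$. By Lemma 4, the density of $Y$ is $M'$-admissible, with $M'$ independent of $t$.

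The set-up calls ONEBOX for all of $Y$ and computes the values at the roots. Query $i$ calls it for the set $J$ of edges between $t_i$ and its root, and returns
$$X(\text{root})+\sum_{j\in J}\sqrt{\Delta_j}\,Y_j.$$
Since $k\le2n/(S+1)$, the bound on $\mathbb E\bar R$ follows from (5) and (6). The expected times are bounded uniformly over $t$, and no floor or periodic function is applied to random data. Hence the method is regular. □

## Brownian processes: Local methods in logarithmic time

The tables in ONEBOX are very large when $n$ is large. If running time is the concern, ordinary subdivision is already of the right order.

THEOREM 3. *Fix one of our processes. Among regular methods with $S<n$ registers, the least possible expected query time, averaged over the $n$ queries and maximized over $t$, is $\Theta(1+\ell)$.*

*For $B$ and $B_r$, and every $\epsilon>0$, there is a regular method with expected query time $O_\epsilon(1+\ell)$ and*
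$$\sup_t\mathbb E\bar R\le\left(\frac12+\epsilon\right)\ell+O_\epsilon(1).$$

PROOF. Every read is a step, so the lower bound follows from Theorem 1.

For the upper bound, generate $X(1)$ from a reserved subsequence of the source. Store the values whose indices are multiples of $k=\lfloor n/(S+1)\rfloor+1$. A query bisects the range of indices between two known values $O(1+\log k)$ times. Each subdivision has its own subsequence of the source, so that all queries see the same path.

For $B$ and $B_r$, a subdivision takes one normal variate. Reflected Brownian motion follows by folding. The process $B_r^{\rm me}$ is the norm of a three-dimensional Brownian bridge from the origin to $(r,0,0)$ (Imhof, 1984), and we give each coordinate $\lfloor S/3\rfloor$ registers. For $B^{\rm me}$, take $r=\sqrt{2E}$.

For $B^{\rm int}$, propose the new value from the unrestricted bridge, and accept it with the probability that both resulting bridges stay in $[0,a]$. By the series (7) of the Appendix, a trial takes bounded expected time. Given the end values $x,y$, the expected number of trials is $1/\psi(x,y)$, where $\psi(x,y)$ is the probability that the undivided bridge stays in $[0,a]$. The law of the end values has density at most $\psi(x,y)/\mathbb P\{A\}$ with respect to their unrestricted law. So the unconditional expected number of trials is at most $1/\mathbb P\{A\}$. The value $X(1)$ is obtained by rejection at the same cost.

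For the second statement, split into $b$ parts instead of two. Let $k$ be the smallest power of $b$ that exceeds $n/(S+1)$, and store the values whose indices are multiples of $k$. A range of $b^{j+1}$ indices is divided into $b$ ranges of $b^j$ indices. Given its end values, the $b-1$ interior values are a linear interpolation plus a scaled standard bridge. Apply the construction of Theorem 2 to that bridge, with $b-1$ times and no registers. A query needs only two neighboring points out of the $b+1$.

The descendants of each vertex in our trees are consecutive points. An edge with $d$ points below it is therefore needed by $d+1$ of the $b$ neighboring pairs. By (5) and (6), one level costs on average at most $\frac12\log_2b+4$ reads, and it takes expected time $O_b(1)$.

At each level, only the last range may be incomplete. It is treated in the same way, with fewer points. Summed over all levels and queries, these ranges cost $O_b(k)=O_b(n)$ reads. There are $\log_bk$ levels, so that
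$$\mathbb E\bar R\le\left(\frac12+\frac4{\log_2b}\right)\ell+O_b(1).$$
Take $b$ large. □

## Brownian motion: Times that are seen only once

So far, the generator did not have to remember the times. Suppose now that each call receives one time $s\in(0,1)$ as its input. It may read the source and $S$ registers, whose initial contents are fixed. It returns a value and rewrites the registers. Its tree may depend on the leaves reached in earlier calls, but not otherwise on the times. Neither the running time nor the arguments are restricted.

THEOREM 4. *If the answers have the law of $(B(s_1),\ldots,B(s_{n+1}))$ for every sequence of $n+1$ times, repetitions allowed, then $S\ge n$. Conversely, $n$ registers suffice.*

PROOF. For the converse, store the first $n$ times in order of arrival, and replay the local and extrapolation steps from the source at each call.

Assume that $S<n$. Let $s=(s_1,\ldots,s_n)$ be uniform on $(0,1/2)^n$, independently of the source. Let $X_i(s)$ be the answers to these requests, $\sigma(s)$ the final contents of the registers, and $F(s,x)$ the answer to one further request $x$.

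Consider the first $n$ runs, together with the $n$ alternative last runs $x=s_i$. There are countably many combinations of paths. Along each, all intermediate results are analytic functions of $s$ and finitely many uniforms, on an open set. On each component of that set, a tested quantity is either constant or almost nowhere an integer. Thus, almost surely, the paths do not change when $s$ moves in a small neighborhood. For the same reason, the derivative of $\sigma$ with respect to $s$ almost surely has locally constant rank.

This rank is less than $n$. By the constant rank theorem, $\sigma$ is constant along a smooth curve through $s$ with nonzero velocity. For some $i$, we can parametrize the curve as $s(z)$, with $s(0)=s$ and $s(z)_i=s_i+z$. The histories $s$ and $s(z)$ leave the same registers and reach the same leaves. Hence, almost surely,
$$F(s,s_i+z)=F(s(z),s(z)_i)=F(s,s_i)+O(z)=X_i(s)+O(z).$$
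Along $z=1/2,1/3,\ldots$, it follows that
$$\min_i\frac{|F(s,s_i+z)-X_i(s)|}{\sqrt z}\to0\quad\text{almost surely}.$$
By exactness, each of the $n$ ratios is distributed as $|N|$. Their minimum is therefore below $1/(2n)$ with probability at most $1/2$, a contradiction. □

The constant-memory generator of Jelinčič, Foster and Kidger (2024) is exact when the requested times are separated by a tolerance fixed in advance. By Theorem 4, no constant-memory generator in our model is exact without some restriction on the requests.

## Appendix

PROOF OF LEMMA 1. The structure in question is o-minimal (van den Dries and Miller, 1994). We use three standard consequences (van den Dries, 1998, chapters 3, 6 and 7).

- The members of a definable family of sets have a uniformly bounded number of connected components.
- The domain of a definable map has a finite partition into cells on which the map is $C^1$. Cells that are not open are null.
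- A definable family of surjections has a definable family of right inverses.

The second fact shows that $D_\theta\setminus D'_\theta$ is null. The sets $D'_\theta$ and the partial derivatives again form definable families. We drop the index $\theta$.

For (a), fix a component $f_g$ and a line parallel to coordinate $c$. The intersection of the line with $D'\cap\{\|f\|_\infty\le\lambda\}$ splits into a uniformly bounded number of points and intervals on which $\partial_cf_g$ has constant sign. Each interval contributes at most $2\lambda$ to the integral of $|\partial_cf_g|$. Now apply Fubini's theorem.

For (b), let $\mathcal E$ be the set of points in question. Choose a right inverse $\zeta:f(\mathcal E)\to\mathcal E$ of $f$, definably in $\theta$ and $\eta$. It is $C^1$ on an open set $O$ of full measure in $f(\mathcal E)$. There, $Df(\zeta(y))D\zeta(y)$ is the identity matrix. By the Cauchy-Binet formula,
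$$1\le\eta\sum_{|I|=m}|\det D\zeta_I(y)|,$$
where $\zeta_I:O\to(0,1)^m$ consists of the coordinates in $I$.

On the set where $\det D\zeta_I\ne0$, the fibers of $\zeta_I$ are discrete. They belong to a definable family, so their cardinalities have a uniform bound $C'$. By the area formula, $\int_O|\det D\zeta_I|\le C'$. Integrating the last display over $O$ gives
$$\operatorname{vol}f(\mathcal E)\le\binom\kappa mC'\eta.\qquad\square$$

PROOF OF LEMMA 3. All constants depend on $m$ and $M$ only. Choose $\lambda>0$ with $\int\min(G,\lambda)\le1/2$. The convex set $\{p\ge\lambda\}$ has probability at least $1/2$, and hence volume at least $1/(2M)$. It lies in the bounded set $\{G\ge\lambda\}$, so its inradius is bounded below. There is thus a constant $\beta\in(0,1)$ such that every admissible $p$ is at least $\beta$ on some ball $\mathcal B$ of radius $\beta$. Choose $\rho$ so large that $[-\rho,\rho]^m$ contains $\{G\ge\beta\}$, and that the integral of $G$ outside this cube is at most $1/(2m+4)$.

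Take a grid of small mesh $\tau$ in the cube, and put $\theta=\tau\sqrt m/\beta<1$. For $y$ in the cube, the ball $(1-\theta)y+\theta\mathcal B$ contains a grid point $v$. By log-concavity,
$$p(v)\ge p(y)^{1-\theta}\beta^\theta\ge p(y)(\beta/M)^\theta\ge p(y)-M\theta\log(M/\beta).$$
So, for a constant $C$, every $y$ has a grid point $v$ within distance $C\tau$ such that $p(y)\le p(v)+C\tau$.

Compute approximations $\tilde p$ at all grid points, with error at most $\tau$. On a small cube $Q$, define
$$q=\Big(\min_{v\text{ vertex of }Q}\tilde p(v)-\tau\Big)_+,\qquad q^*=\max_{v:\ \operatorname{dist}(v,Q)\le C\tau}\tilde p(v)+(C+1)\tau.$$
We have just shown that $p\le q^*$. A log-concave function attains its minimum over a cube at a vertex, so $q\le p$.

Finally, $q^*(y)-q(y)$ is at most $O(\tau)$ plus the oscillation of $p$ on a ball of radius $C'\tau$ about $y$. This oscillation is the measure of the set of levels $z\in[0,M]$ for which the ball meets both $\{p\ge z\}$ and its complement. For each level, the corresponding points $y$ of the large cube are within $C'\tau$ of the boundary of a convex set. They have volume $O(\tau)$, uniformly over convex sets. The integral of $q^*-q$ over the large cube is therefore $O(\tau)$, and it suffices to take $\tau$ small. □

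PROOF OF LEMMA 4. The vector $Z$ is an invertible affine image of the vector of the nonconstant values $x_j=X(t_j)$. Write $\phi_\Delta$ for the normal density with variance $\Delta$.

We begin with log-concavity and evaluation. For $B$ and $B_r$, the density is an explicit Gaussian one. For $B^{\rm me}$, the density of $(x_1,\ldots,x_{n+1})$ on the positive orthant is
$$\sqrt{2\pi}\,\frac{x_1}{t_1}\prod_{j=1}^{n+1}\phi_{\Delta_j}(x_j-x_{j-1})\prod_{j=2}^{n+1}\left(1-e^{-2x_{j-1}x_j/\Delta_j}\right).$$
For $B_r^{\rm me}$, put $x_{n+1}=r$ and divide by $re^{-r^2/2}$, taking the limit if $r=0$.

For $B^{\rm int}$, the unrestricted density is divided by the constant $\mathbb P\{A\}$, and is multiplied, for each gap, by the probability that the bridge over that gap stays in $[0,a]$. For end values $x,y\in(0,a)$ and duration $\Delta\le1$, the method of images gives this probability as
$$\psi(x,y)=\sum_{l=-\infty}^\infty\left(e^{-2la(la+y-x)/\Delta}-e^{-2(la+x)(la+y)/\Delta}\right).\tag{7}$$
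For $l\ne0$, both exponentials are at most $e^{-2(|l|-1)^2a^2}$. Hence $O(k)$ terms per gap give the density with an error of at most $2^{-k}$ times the unrestricted density, uniformly over $t$.

Marginals of log-concave functions are log-concave (Prékopa, 1973). So the probability that a bridge respects one or two barriers at finitely many times is log-concave in its end values. Passing to the limit, the same is true for the whole bridge. All factors in the densities above are therefore log-concave.

It remains to bound the density of $Z$. For $B$ it is standard normal, and for $B^{\rm int}$ it is at most $1/\mathbb P\{A\}$ times that. For a standard bridge, the discarded gap has length $\Delta_*\ge1/(n+1)$. The density of $Z$ is then at most $\phi_{\Delta_*}(0)/\phi(0)\le\sqrt{n+1}$ times the standard normal density. For $B_r$, each coordinate is shifted by at most $|r|$.

Write $B_r^{\rm me}$ as the norm of a three-dimensional bridge. At the cost of a factor $(n+1)^{3/2}$, we may replace its retained increments by independent Brownian increments with drift $(r,0,0)$. Reveal them from the two ends towards the discarded gap. Given the earlier ones, $Z_j$ has the form
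$$\pm\left(\|\xi+\mathbf N\|_2-\|\xi\|_2\right)+c,\qquad|c|\le r,$$
where $\xi$ is known and $\mathbf N$ is standard normal in $\mathbb R^3$. With $b=\|\xi\|_2$, the density of $\|\xi+\mathbf N\|_2$ at $y>0$ is
$$\frac yb\left(1-e^{-2by}\right)\phi(y-b)\le2(1+|y-b|)^2\phi(y-b)\le Ce^{-|y-b|}.$$
Here we bounded the factor in front of $\phi$ by $y/b$ for $b\ge1$, and by $2y^2$ for $b\le1$. The case $b=0$ follows by continuity. The density of $Z$ is thus at most
$$(n+1)^{3/2}(Ce^r)^ne^{-\|z\|_1}.\tag{8}$$

Finally, $B^{\rm me}(1)$ has density $re^{-r^2/2}$. Let $Z'$ be $Z$ without the coordinate $Z_*$ of a longest gap. By (8), the joint density of $(B^{\rm me}(1),Z')$ is at most $C_ne^{-r-\|z'\|_1}$. The change of variable from $r$ to $z_*$ multiplies the density by $\sqrt{\Delta_*}\le1$, and
$$|z_*|\le\sqrt{n+1}\,(r+\|z'\|_1).$$
This gives the required bound for $B^{\rm me}$. □
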